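# Compressing the Hessian Is Not Painless: Tight Rates for Hessian Informed Zeroth-Order Optimizers with Central Probes

Claude

*Autonomous unpublished manuscript*

## Abstract

HiZOO evaluates each minibatch at three points $\theta,\theta\pm p$ and estimates the diagonal Hessian. Its variant HiZOO-L keeps only row and column sums of that estimate. We determine how far optimizers built on this probe could go if such information about the minibatch Hessian at $\theta$ were exact and free. The task is to find an $\epsilon$-stationary point of a nonconvex, mean-squared smooth loss with bounded gradient variance. Fix the smoothness, initial gap and variance, and let the dimension be $d=\epsilon^{-a}$ with $0<a\le2$. The optimal number of probes is $\Theta(d^{1/2}\epsilon^{-3})$ given the full Hessian and $\Theta(d\epsilon^{-3})$ given its diagonal. Given only the diagonal's row and column sums over a square weight matrix, it is $\Theta(d^{5/4}\epsilon^{-3})$, a rate already attained with the trace alone. The lower bounds hold for all randomized adaptive choices of probes. They follow from one theorem covering every fixed linear sketch of the Hessian.

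## 1 Introduction

Zeroth-order optimizers fine-tune large language models without backpropagation. MeZO (Malladi et al., 2023) uses two forward passes per minibatch. HiZOO (Zhao et al., 2025) adds a third and extracts curvature from the second difference. Its authors consider three levels of detail. They set aside the full Hessian, adopt the diagonal, and compress the diagonal to row and column sums in HiZOO-L. They observe little loss from this compression and invite further ones.

However, their convergence bound treats the preconditioner as an arbitrary bounded matrix, so it cannot distinguish the three levels. It also leaves open what a better Hessian estimator, or a better use of the estimate, could achieve.

We therefore give the optimizer exact Hessian information with every probe and allow any update rule. Let $L$ be the mean-squared smoothness, $\Delta$ the initial gap and $\sigma^2$ the gradient variance. Write

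$$N=L\Delta/\epsilon^2,\qquad S=\sigma/\epsilon .$$

Suppose that $S\ge1$, that $N$ exceeds a constant, and that $d\ge(NS)^\delta$ for a fixed $\delta>0$. Our contributions are as follows.

1. We prove a lower bound for every fixed linear sketch of the Hessian. If the sketch reads only the diagonal and has coherence $\nu$ (Section 3.1), it improves on the zeroth-order SGD rate $dS^2N$ by a factor of at most $O(1+S\sqrt{\nu+d^{-1/2}})$.
2. We show that a slightly tilted probe turns the trace or the diagonal into an estimate of a Hessian-vector product. This gives the matching upper bounds in Table 1.
3. We conclude that the three levels are polynomially separated, and that in the worst case the statistics of HiZOO-L are worth no more than the trace.

**Table 1.** Optimal number of probes, up to constants, under the conditions above. For row and column sums, the parameters form matrices whose sides are all $\Omega(\sqrt d)$.

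| Exact information at the center of each probe | Probes |
|---|---|
| Trace, or row and column sums of the diagonal | $dS^2+\min\{dS^2,\ d^{5/4}S\}\,N$ |
| Diagonal | $dS^2+dSN$ |
| Full Hessian | $dS^2+d^{1/2}SN$ |

## 2 Related Works

**Hessian information from function values.** Ye et al. (2018) precondition zeroth-order steps with an estimated Hessian, and Ye and Chang (2025) study diagonal estimation from quadratic forms. The factorization in HiZOO-L comes from Adafactor (Shazeer and Stern, 2018). We ask what this information is worth once it has been obtained.

**Variance reduction.** Zeroth-order SGD uses $O(d\epsilon^{-4})$ evaluations (Ghadimi and Lan, 2013). SPIDER reaches $O(d\epsilon^{-3})$, but evaluates each sample at more than three points (Fang et al., 2018). Our outer loop is SPIDER's, with gradient differences obtained from Hessian-vector products as in Shen et al. (2019) and Arjevani et al. (2020). Our estimator combines polarization with the variance identity of Hutchinson (1989).

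**Lower bounds.** Hidden chains go back to Carmon et al. (2020). Stretching a chain to meet mean-squared smoothness is due to Arjevani et al. (2023). With stochastic gradients and Hessians, Arjevani et al. (2020) obtain $\Omega(\epsilon^{-3})$, with no factor of $d$. The term $dS^2$ is of the classical type in Duchi et al. (2015).

Joint bounds in dimension and accuracy were proved by Zhang et al. (2026) on balls and by Xia and Yuan (2026) globally. The latter is the closest work. It proves $\Omega(d\epsilon^{-4})$ for function values, with smoothness required only of the population loss and with no Hessian information. A chain with a shared workspace, Gaussian noise shaped like the signal, and stage-by-stage simulation all appear there. Nested instances appear there and in arXiv:2612.42959. Our main new ingredient is Lemma B.4, which hides the signal from the values and the Hessian sketch simultaneously.

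## 3 Methods

We first fix the model, then describe the estimator and the optimizer, and finally state the bounds.

### 3.1 Preliminaries

**Assumption 3.1.** Each minibatch loss $\mathcal L(\cdot;\mathcal B)$ is $C^2$ on $\mathbb R^d$, and $\mathcal L=\mathbb E\,\mathcal L(\cdot;\mathcal B)$ may be differentiated twice under the expectation. For all $\theta$ and all unit vectors $u$,

$$\mathcal L(0)-\inf\mathcal L\le\Delta,\qquad \mathbb E\|\nabla\mathcal L(\theta;\mathcal B)-\nabla\mathcal L(\theta)\|^2\le\sigma^2,\qquad \mathbb E\|\nabla^2\mathcal L(\theta;\mathcal B)u\|^2\le L^2 .$$

The minibatch Hessian is also $L_2$-Lipschitz in mean square. The constant $L_2$ is given to the optimizer and may be arbitrarily large. It only sets the finite-difference scale.

**Definition 3.2.** A *sketch* is a fixed linear space $\mathcal A$ of symmetric $d\times d$ matrices, with Frobenius-orthogonal projection $\Pi$. A *probe* $(\theta,p)\in\mathbb R^d\times\mathbb R^d$ draws a fresh minibatch and receives the *reply*

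$$\mathcal L(\theta;\mathcal B),\quad \mathcal L(\theta+p;\mathcal B),\quad \mathcal L(\theta-p;\mathcal B),\quad \Pi\nabla^2\mathcal L(\theta;\mathcal B).$$

Let $T(\mathcal A)$ be the least number of probes with which a randomized adaptive optimizer guarantees $\mathbb E\|\nabla\mathcal L(\theta_{\rm out})\|\le\epsilon$ for every loss satisfying Assumption 3.1.

For an orthonormal basis $(A_j)$ of $\mathcal A$, define the *coherence* $\nu=\|\sum_jA_j^2\|_{\rm op}$. It does not depend on the basis. By Cauchy–Schwarz, for $x\in\mathbb R^d$ and $Y\in\mathcal A$,

$$\sum_j\|A_jx\|^2\le\nu\|x\|^2,\qquad \|\Pi(xx^\top)\|_F\le\sqrt\nu\,\|x\|^2,\qquad \|Y\|_{\rm op}\le\sqrt\nu\,\|Y\|_F. \tag{1}$$

If symmetry makes $\sum_jA_j^2$ a multiple of the identity, then $\nu=\dim\mathcal A/d$. Thus $\nu=1/d$ for the trace, $\nu=1$ for the diagonal, and $\nu=(d+1)/2$ for the full Hessian. Row and column sums over a $d_1\times d_2$ weight matrix have $\nu=(d_1+d_2-1)/(d_1d_2)$. For several matrices one takes the maximum, which is $O(d^{-1/2})$ in the setting of Table 1.

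### 3.2 Hessian-Vector Estimator

Let $H=\nabla^2\mathcal L(\theta;\mathcal B)$. The probe $(\theta,\mu x)$ gives

$$Q(x)=\frac{\mathcal L(\theta+\mu x;\mathcal B)+\mathcal L(\theta-\mu x;\mathcal B)-2\mathcal L(\theta;\mathcal B)}{\mu^2}\approx x^\top Hx .$$

To estimate $Hv$ for a unit vector $v$, tilt a random direction $u$ towards $v$:

$$\hat h=\frac{Q(u+\gamma v)-\sum_iu_i^2H_{ii}}{2\gamma}\,u. \tag{2}$$

For now replace $Q(x)$ by $x^\top Hx$; Appendix A handles the error. The numerator becomes

$$\sum_{i\ne j}H_{ij}u_iu_j+2\gamma\,u^\top Hv+\gamma^2v^\top Hv. \tag{3}$$

In both choices below, $u$ is symmetric, $\mathbb Euu^\top=I$ and $\|u\|^2=d$. Hence $\mathbb E[\hat h\mid H]=Hv$.

**Trace.** Take $u$ uniform on $\{\pm1\}^d$, so that $\sum_iu_i^2H_{ii}=\operatorname{tr}H$. The terms of (3) are orthogonal, and the first has second moment at most $2\mathbb E\|H\|_F^2\le2dL^2$. With $\gamma=d^{1/4}$,

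$$\mathbb E\|\hat h\|^2\le dL^2\,\frac{2d+4\gamma^2+\gamma^4}{4\gamma^2}\le2d^{3/2}L^2 .$$

**Diagonal.** Take $u$ uniform on $\{\pm\sqrt d\,e_i\}$ and $\gamma=1$. The first term of (3) vanishes, so $\mathbb E\|\hat h\|^2\le2dL^2$.

**Full Hessian.** Take $\hat h=Hv$ in place of (2).

Thus $\mathbb E\|\hat h\|^2\le2VL^2$, with $V=d^{3/2}$, $d$ and $1$ respectively.

### 3.3 Hessian Informed Gradient Tracking

**Algorithm 1.** Set $q=\max\{1,S\sqrt{d/V}\}$, $\eta=\epsilon/(20L)$, $I=\lceil40N\rceil$ and $\theta_0=0$. For $t=0,\dots,I-1$:

1. If $\lfloor q\rfloor$ divides $t$, form $g_t$ by averaging $\lceil400S^2\rceil$ central differences at $\theta_t$ along each coordinate.
2. Otherwise put $v=(\theta_t-\theta_{t-1})/\eta$. Average $\lceil2qV\rceil$ independent copies of $\hat h$, each at a uniform point of $[\theta_{t-1},\theta_t]$. Let $g_t$ be $g_{t-1}$ plus $\eta$ times this average.
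3. Set $\theta_{t+1}=\theta_t-\eta g_t/\|g_t\|$, using any unit direction if $g_t=0$.

Return a uniformly random one of $\theta_0,\dots,\theta_{I-1}$.

### 3.4 Complexity Analysis

**Theorem 3.3.** Under Assumption 3.1 with $S\ge1$, Algorithm 1 with small enough $\mu$ achieves $\mathbb E\|\nabla\mathcal L(\theta_{\rm out})\|\le\epsilon$ using $O(dS^2(1+N/q))$ probes.

**Theorem 3.4.** For every $\delta>0$ there are $c,C>0$ such that the following holds whenever $S\ge1$, $N\ge C$ and $d\ge(NS)^\delta$. Let $\mathcal A$ have coherence $\nu$. Put $\omega^2=\nu+d^{-1/2}$ if $\mathcal A$ consists of diagonal matrices, and $\omega^2=\nu+1$ otherwise. Then

$$T(\mathcal A)\ \ge\ c\,dS^2\left(1+\frac{N}{\max\{1,\omega S\}}\right).$$

*Proof.* See Appendix A for Theorem 3.3 and Appendix B for Theorem 3.4. ∎

In each row of Table 1, $\omega^2$ has the same order as $d/V$. Row sums also determine the trace. The two theorems therefore prove the table.

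## 4 Consequences for HiZOO

The following statements assume the conditions of Table 1.

**Compression has a polynomial price.** For $N\ge S$, replacing the exact diagonal by its row and column sums costs a factor $\Theta(\min\{S,d^{1/4}\})$. Compressing further to the trace costs only a constant. For $N\ge S\sqrt d$, discarding the off-diagonal entries costs $\Theta(\sqrt d)$.

**In high dimension the compressed Hessian gives no worst-case speedup.** If $d\ge S^4$, exact row and column sums leave the complexity at the zeroth-order SGD rate $dS^2N$. The implemented HiZOO, HiZOO-L and HiZOO-multi see only the three values, so this bound applies to them for all hyperparameters.

**The published noise term needs a correction.** With $\Sigma_t=I$, Theorem 3.2 of Zhao et al. would give $O(d^2N^2+S^{4/3})$ steps. For constant $N$ and $S=d$, this contradicts the lower bound $\Omega(d^3)$. Their proof omits the sum over $t$ in the noise term, which should decay as $T^{-1/2}$ rather than $T^{-3/2}$.

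## 5 Conclusion

We determined the worst-case value of the factored, diagonal and full Hessian for central three-point probes. The model measures information rather than memory, and its upper bounds use information that HiZOO only estimates. We do not claim tightness for other sketches. The $d^{5/4}$ bound is proved for a sketch that is fixed in advance and read once per minibatch, at the center. Asymmetric probes and readings at several points remain open.

## A Detailed Convergence Analysis

*Proof of Theorem 3.3.* Let $\bar g_t$ be computed from the same iterates and samples as $g_t$, with exact derivatives in place of finite differences. By Taylor's formula, a coordinate central difference has root-mean-square error at most $L\mu$, and $Q(x)$ has root-mean-square error at most $L_2\mu\|x\|^3$. Since $\|u+\gamma v\|\le2\sqrt d$, we can choose $\mu$ from the known parameters so that $\mathbb E\|g_t-\bar g_t\|\le\epsilon/10$ for all $t$.

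After step 1, $\mathbb E\|\bar g_t-\nabla\mathcal L(\theta_t)\|^2\le\epsilon^2/400$. Each increment in step 2 has conditional mean $\nabla\mathcal L(\theta_t)-\nabla\mathcal L(\theta_{t-1})$ and conditional variance at most $\eta^2L^2/q=\epsilon^2/(400q)$. Fewer than $q$ increments accumulate, and their errors are orthogonal. Hence $\mathbb E\|g_t-\nabla\mathcal L(\theta_t)\|\le\epsilon/5$.

Since $\mathcal L$ is $L$-smooth,

$$\mathcal L(\theta_{t+1})\le\mathcal L(\theta_t)-\eta\|\nabla\mathcal L(\theta_t)\|+2\eta\|g_t-\nabla\mathcal L(\theta_t)\|+L\eta^2/2 .$$

Summing gives $\mathbb E\|\nabla\mathcal L(\theta_{\rm out})\|\le\Delta/(\eta I)+2\epsilon/5+\epsilon/40<\epsilon$.

Step 1 runs at most $1+2I/q$ times and costs at most $401dS^2$ probes each time. Step 2 occurs only if $q\ge2$, and then costs at most $3qV=3dS^2/q$. ∎

## B Detailed Lower Bound Analysis

Constants $c,C$ depend only on $\delta$. Since $d\ge N^\delta$, we may assume that $d$ is large. We distinguish two cases.

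- **Case I:** $\mathcal A$ consists of diagonal matrices and $\nu\le1/2$. Then $d^{-1/2}\le\omega^2\le1$.
- **Case II:** all other sketches. We use $\omega^2=\nu+1$, which changes the value in Theorem 3.4 by at most a factor of 3.

In both cases $\nu\le\omega^2$.

### B.1 The Hard Instance

Put $J=\lceil2/\delta\rceil$ and $m=\lfloor d^{1/3}\rfloor$. Let $M$ be an even integer with $2\le M\le\sqrt d$, and put $r_h=M^{h/2}$. Split $\theta$ into a workspace $y\in\mathbb R^n$ and slots $z_{h,i}\in\mathbb R^m$, for $0\le h<J$ and $1\le i\le M$. Then $n=d-JMm\ge d/2$.

Fix a $C^\infty$ function $\chi$ with $\chi=1$ on $(-\infty,0]$, $\chi=0$ on $[1,\infty)$ and $\chi'<0$ in between. Put $R=3+4\|\chi'\|_\infty$ and

$$K(z)=\chi(8\|z\|-1),\qquad \psi(z)=\chi(2\|z\|),\qquad \rho(z)=\chi(\|z\|/R-1).$$

Their gradients and Hessians are bounded independently of the dimension.

Take the complete $M$-ary tree of height $J$, and write $b1,\dots,bM$ for the children of a node $b$. Independently, give each leaf $a$ a vector $w_a\sim\mathcal N(0,I_n/n)$, and each non-root node $b$ a key $v_b$ uniform in the unit ball of $\mathbb R^m$. If $b$ has height $h$ and is an $i$-th child, put $\tilde z_b=z_{h,i}/r_h$ and

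$$k_b=1-K(\tilde z_b-v_b),\qquad B_b=r_h^2\,\psi(\tilde z_b-v_b),\qquad G_b=r_h^2\,\rho(\tilde z_b)\langle v_b,\tilde z_b\rangle .$$

Thus $k_b$ measures the absence of the key, $B_b$ rewards its presence, and $G_b$ points towards it. The weights

$$\pi_{bi}=k_{bi}\,\chi\Big(\sum_{l<i}k_{bl}\Big)$$

select the first child whose key is absent. For leaves $a$ and internal nodes $b$ of height $h$, define

$$U_a=\rho(y)\langle w_a,y\rangle+D_0\,\psi(y-w_a),\qquad \Gamma_a=K(y-w_a),$$

$$U_b=\sum_{i=1}^M\big[D_hB_{bi}+\pi_{bi}(U_{bi}+\Gamma_{bi}G_{bi})\big],\qquad \Gamma_b=\chi\Big(\frac2M\sum_{i=1}^Mk_{bi}\Big).$$

The constants $D_h$ are chosen in Lemma B.2. The population loss is

$$f(\theta)=\tfrac12\|\theta\|^2-U_{\rm root}(\theta).$$

For a leaf $a$, let $\kappa_a=\rho(y)\prod_b\pi_b$, where $b$ ranges over $a$ and its non-root ancestors. This is the coefficient of $\langle w_a,y\rangle$ in $U_{\rm root}$.

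The noise has the following components. All their coefficients are independent standard Gaussians, drawn afresh for each minibatch.

$$Z_1=\omega^{-1}e^{-\omega^2\|\theta\|^2/2}\sum_{\alpha\in\mathbb N_0^d}\xi_\alpha\frac{(\omega\theta)^\alpha}{\sqrt{\alpha!}},\qquad Z_2=\sqrt d\,\xi+\langle\zeta,y\rangle,$$

$$Z_3=\omega^{-1}\sum_a(\xi_a\kappa_a+\xi_a'\kappa_a^2),\qquad Z_4=\sum_{i=1}^d(\xi_i\cos\theta_i+\xi_i'\sin\theta_i),\qquad Z_5=\sum_a\kappa_a\langle\zeta_a,y\rangle .$$

The field $Z_1$ is smooth and stationary, with covariance $\omega^{-2}e^{-\omega^2\|\theta-\theta'\|^2/2}$. Let $Z=Z_1+Z_2+Z_3+Z_4$ in Case I and $Z=Z_1+Z_5$ in Case II. The minibatch loss is $F=f+sZ$.

### B.2 Proof of Theorem 3.4

**Scaling.** Put $q=\max\{1,\omega S\}$ and $s=c_1S/\sqrt d$. Let $M$ be the largest even integer with $M^J\le c_2N/q$, and suppose for now that $M\ge2$. Note that $M\le N^{1/J}\le\sqrt d$.

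If all $\|w_a\|\le2$, Lemmas B.2 and B.3 show that $F$ has gap at most $CM^J$, gradient variance at most $Cs^2d$, and mean-squared smoothness at most $C(1+s\omega\sqrt d)\le Cq$. Therefore

$$\mathcal L(\theta;\mathcal B)=8\epsilon\lambda\,F(\theta/\lambda),\qquad \lambda=C_1q\epsilon/L,$$

satisfies Assumption 3.1 for large $C_1$ and small $c_1,c_2$. One finite $L_2$ serves all these instances, because $Z_1$ is stationary and all other ingredients have uniformly bounded third derivatives. It suffices to force $\|\nabla f(\theta_{\rm out})\|\ge1/4$ with probability at least $3/4$.

**Phases.** List lexicographically the $P=(M/2)^J$ leaves whose indices are all at most $M/2$. Give each a phase of $\tau=\lfloor c_3n^2s^2\rfloor$ consecutive probes, so $\tau$ has order $dS^2$. Consider an optimizer making fewer than $P\tau$ probes, and treat its output as the center of one more.

In phase $a$, call a node *old* if all leaves below it precede $a$, and *new* otherwise. Define $F^a$ from $F$ by setting

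$$k_b=1,\ B_b=0\ \text{ for all new non-root } b,\qquad K(y-w_a)=\psi(y-w_a)=0.$$

Call a point *clean* if $\|y-w_a\|>1/2$ and $\|\tilde z_b-v_b\|>1/2$ for all new non-root $b$. Near a clean point, $F^a=F$.

In $F^a$, every node on the path from the root to $a$ has $\Gamma=0$. For internal nodes this holds because more than half of their children are new. Every later sibling of a node on this path has $\pi=0$. Consequently

$$F^a=f^{\rm old}-\kappa\,\langle w_a,y\rangle+sZ^a, \tag{4}$$

where $\kappa$ and $Z^a$ are the modified $\kappa_a$ and $Z$. The functions $f^{\rm old}$, $\kappa$ and $Z^a$ involve only hidden vectors of old nodes.

Run the optimizer with phase $a$ answered by $F^a$. We show that all its points are likely to be clean.

**The keys stay hidden.** In this run, new keys are independent of the probes made so far. A given probed point is therefore too close to some new key with probability at most $2M^J2^{-m}$.

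**The workspace vector stays hidden.** Condition on the optimizer's randomness, the old hidden vectors and the earlier phases. The law of $w_a$ is still $\mathcal N(0,I_n/n)$. By (4) and Lemma B.4, each reply is equivalent to $Ww_a+s\zeta$. Here $\zeta$ is a fresh standard Gaussian, $W$ is determined by the past, and $\|W\|_F\le C$.

Throughout the phase, the posterior of $w_a$ is thus Gaussian with precision $\Lambda=nI+s^{-2}\sum W^\top W$. For small $c_3$ we have $\operatorname{tr}\Lambda\le5n^2/4$, so $\det\Lambda\le(5n/4)^n$. A ball of radius $1/2$ has volume at most $(\pi e/(2n))^{n/2}$. Its posterior probability is at most

$$\Big(\frac{5n}{8\pi}\Big)^{n/2}\Big(\frac{\pi e}{2n}\Big)^{n/2}=\Big(\frac{5e}{16}\Big)^{n/2}\le e^{-n/13}. \tag{5}$$

**Conclusion.** Gaussian concentration gives $\Pr(\|w_a\|>2)\le e^{-n/2}$. Both $M^J$ and $P\tau$ are at most polynomial in $d$. By a union bound, with probability at least $3/4$, all $\|w_a\|\le2$ and all probed points are clean.

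On this event the run coincides with the run on $F$ with the same noise coefficients. The output has $\Gamma_{\rm root}=0$, so $\|\nabla f\|\ge1/4$ there by Lemma B.2. Averaging yields one fixed admissible instance on which this happens with probability at least $3/4$. Hence

$$T(\mathcal A)\ge P\tau\ge c\,dS^2N/q .$$

It remains to prove $T(\mathcal A)\ge c\,dS^2$, which also covers $M<2$. Take

$$F=\tfrac12\|\theta\|^2-\langle w,\theta\rangle+s\langle\zeta,\theta\rangle,\qquad w\sim\mathcal N(0,I_d/d),$$

scaled as above with $\lambda=8\epsilon/L$. It is admissible when $\|w\|\le2$ and $N\ge C$. Its Hessian carries no information, and a probe reveals $w-s\zeta$ in at most two directions. So (5) applies with $n=d$ for $c\,dS^2$ probes. Since $\nabla f=\theta-w$, the claim follows. ∎

### B.3 Geometry of the Instance

Call $g$ *$(A,r)$-regular* if $|g|\le Ar^2$, $\|\nabla g\|\le Ar$ and $\|\nabla^2g\|_{\rm op}\le A$ everywhere.

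**Lemma B.1.** Let $b$ have height $h+1$, and let $g_1,\dots,g_M$ be $(A,r)$-regular with $r\le r_h$. Then $\sum_i\pi_{bi}g_i$ is $(CA,r)$-regular. This remains true if some $k_{bi}$ are replaced by $1$.

*Proof.* Rescale so that $r=1$, and write $k_i=k_{bi}$. Since $k_i\ge0$ has bounded Hessian, $\|\nabla k_i\|^2\le Ck_i$. Let dots denote derivatives along a unit vector with slot components $u_i$. Then $|\dot k_i|\le C\sqrt{k_i}\,\|u_i\|$ and $|\ddot k_i|\le C\|u_i\|^2$.

At a given point, let $j\le M$ be the largest index with $\sum_{l<j}k_l\le1$. Terms with $i>j$ vanish nearby, and $\sum_{i\le j}k_i\le2$. By Cauchy–Schwarz,

$$\sum_{i\le j}\big(k_i+|\dot k_i|+|\ddot k_i|\big)\le C .$$

So for $i\le j$, the function $\chi(\sum_{l<i}k_l)g_i$ and its first two derivatives are bounded by $CA$. Multiply by $k_i$, apply the product rule, and sum using the same inequality. ∎

**Lemma B.2.** There are constants $D_h,C_h$ such that the following holds whenever all $\|w_a\|\le2$. Let $b$ have height $h$, and let $\theta^{<h}$ consist of $y$ and the slots of height below $h$.

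1. $U_b$ is $(C_h,r_h)$-regular.
2. Let $\beta$ be a constant with $|\beta|\le2Rr_h^2$. Wherever $\frac12\|\theta^{<h}\|^2-U_b-\beta\Gamma_b$ has gradient norm below $1/4$, we have $\Gamma_b=1$.

*Proof.* We use two facts. First, $\|\nabla\psi(z)\|\ge c$ for $1/8\le\|z\|\le1/4$. Second, for $\|v\|\le2$, $D\ge0$ and $\|z-v\|\ge1/4$,

$$\Big\|\nabla\Big(\tfrac12\|z\|^2-\rho(z)\langle v,z\rangle-D\psi(z-v)\Big)\Big\|\ge\tfrac14. \tag{6}$$

Indeed, for $\|z\|\le R$ the gradient is $z-v$ times a factor at least $1$. For $\|z\|>R$ the last term vanishes and the middle term has gradient norm at most $2+4\|\chi'\|_\infty=R-1$.

For a leaf $a$, part 1 is immediate. In part 2, (6) excludes $\|y-w_a\|\ge1/4$. If $1/8<\|y-w_a\|<1/4$, the gradient norm is at least $cD_0-C$, so a large $D_0$ excludes this too. Hence $\Gamma_a=1$.

Now let $b$ have height $h+1$. The functions $k_{bi}$ use disjoint slots, as do the $B_{bi}$. Since $r_{h+1}^2=Mr_h^2$, both $r_{h+1}^2\Gamma_b$ and $\sum_iB_{bi}$ are $(C,r_{h+1})$-regular. Likewise $r_h^2\Gamma_{bi}$ and $G_{bi}$, and therefore $\Gamma_{bi}G_{bi}$, are $(C,r_h)$-regular. By induction and Lemma B.1,

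$$\sum_i\pi_{bi}(U_{bi}+\Gamma_{bi}G_{bi})$$

is $(C',r_h)$-regular, with $C'$ independent of $D_{h+1}$. This proves part 1.

For part 2, suppose that $1/8<\|\tilde z_{bi}-v_{bi}\|<1/4$ for some $i$. In that slot, $D_{h+1}B_{bi}$ has gradient norm at least $cD_{h+1}r_h$. The other terms contribute at most $(C+C')r_h$, because $\|\nabla_{z_{h,i}}\Gamma_b\|\le C/(Mr_h)$. A large $D_{h+1}$ excludes this.

Thus every $k_{bi}$ is $0$ or $1$ and has zero gradient. The gradients of $\Gamma_b$ and of all $\pi_{bi}$ vanish as well. Suppose some $k_{bi}=1$, and take the first such $i$. Then $\pi_{bi}=1$ and the other weights are zero. Apply the induction hypothesis to the gradient in $\theta^{<h}$, with $\beta$ equal to the current value of $G_{bi}$. It gives $\Gamma_{bi}=1$. By (6), the gradient in slot $z_{h,i}$ then has norm at least $r_h/4$, a contradiction. So all $k_{bi}=0$ and $\Gamma_b=1$. ∎

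### B.4 Hiding the Signal from Values and Sketch

**Lemma B.3.** At every point and for every unit $u$, $\mathbb E\|\nabla Z\|^2\le Cd$ and $\mathbb E\|\nabla^2Z\,u\|^2\le C\omega^2d$.

*Proof.* Applying Lemma B.1 at each level shows that $\sum_a\pm\kappa_a$ is $(C,1)$-regular for every choice of signs. Averaging squares over random signs gives

$$\sum_a\big(\kappa_a^2+\|\nabla\kappa_a\|^2+\|\nabla^2\kappa_a\,u\|^2\big)\le C. \tag{7}$$

The same holds for the modified functions in $F^a$. Also $0\le\kappa_a\le1$, and $\kappa_a$ vanishes for $\|y\|\ge2R$. Differentiating the covariance of $Z_1$, and using (7) for $Z_3$ and $Z_5$, gives these bounds:

| | $Z_1$ | $Z_2$ | $Z_3$ | $Z_4$ | $Z_5$ |
|---|---|---|---|---|---|
| Gradient | $d$ | $n$ | $C/\omega^2$ | $d$ | $Cd$ |
| Hessian times $u$ | $\omega^2(d+2)$ | $0$ | $C/\omega^2$ | $1$ | $Cd$ |

In Case I, $\omega^{-2}\le\sqrt d\le\omega^2d$. In Case II, $\omega\ge1$. ∎

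The requirement $\omega^{-2}\le\omega^2d$ is the source of the exponent $5/4$.

**Lemma B.4.** Fix a phase $a$, the old hidden vectors and a probe $(\theta_0,p)$. The reply of $\kappa\langle w,y\rangle+sZ^a$ is distributed as an injective linear image of $Ww+s\zeta$, where $\zeta$ is standard Gaussian and $\|W\|_F\le C$. Neither linear map depends on $w$.

*Proof.* Write $x=\theta-\theta_0$, $\kappa_0=\kappa(\theta_0)$ and $\ell=\nabla\kappa(\theta_0)$. By (7), $\|\ell\|\le C$. Let $y_0$ and $p_y$ be the workspace parts of $\theta_0$ and $p$. By stationarity we may expand $Z_1$ and $Z_4$ in $x$ instead of $\theta$.

Record the reply of a function $g$ as

$$\Big(g(\theta_0),\ \ \frac{g(\theta_0+p)-g(\theta_0-p)}2,\ \ \frac{g(\theta_0+p)+g(\theta_0-p)}2,\ \ \Pi\nabla^2g(\theta_0)\Big).$$

We call the middle entries its odd and even parts. The *cost* of a function is the least $\ell_2$ norm of a coefficient sequence for which $Z^a$ equals it. A reply is *cheap* if some function of cost at most $C$ has that reply. Sums of boundedly many cheap replies are cheap.

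*Step 1: all but four directions.* Regard $w$ as a vector of $\mathbb R^d$, and put

$$Y_w=\Pi(w\ell^\top+\ell w^\top),\qquad g_w=\tfrac12\,x^\top Y_wx\;e^{-\omega^2\|x\|^2/2}.$$

Through $Z_1$, the squared cost of $g_w$ is at most

$$\frac{\|Y_w\|_F^2}{2\omega^2}=\frac2{\omega^2}\sum_j\langle w,A_j\ell\rangle^2 .$$

By (1), these squared costs sum to at most $2\nu\|\ell\|^2/\omega^2\le C$ over any orthonormal family of vectors $w$.

The Hessian of $\kappa\langle w,y\rangle$ at $\theta_0$ is $\langle w,y_0\rangle\nabla^2\kappa(\theta_0)+w\ell^\top+\ell w^\top$. So $g_w$ has the same reply as $\kappa\langle w,y\rangle$ whenever $\langle w,y_0\rangle=0$ and their three values agree. These are four linear conditions on $w$.

*Step 2: for every unit $w$, the reply of $\kappa\langle w,y\rangle$ is cheap.* In Case II this function has cost at most $1$, through $Z_5$. Consider Case I.

If $\|y_0\|>2R$, then $\kappa$ vanishes near $\theta_0$. By convexity of the ball, it also vanishes at one of $\theta_0\pm p$. If it vanishes at both, the reply is zero. Otherwise the remaining point has workspace part $y'$ with $\|y'\|\le2R$. The function $\langle w,y'\rangle\kappa$ then has the required reply and bounded cost through $Z_3$.

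Now let $\|y_0\|\le2R$, and put $t=\omega^2\|p\|^2$. We use two corrections.

**(a)** The reply $(0,o,0,0)$ is cheap if $|o|\le C\|p_y\|$. For $p_y\ne0$, use $o\,\langle p_y,y-y_0\rangle/\|p_y\|^2$, through $Z_2$.

**(b)** The reply $(0,0,e,0)$ is cheap if $|e|\le C\min\{t,1\}/\omega$. For $p\ne0$, consider

$$g=\exp(-\omega^2\|x\|^2/2)\Big[\cosh(\omega^2\langle p,x\rangle)-1-\tfrac12\omega^4\,x^\top\Pi(pp^\top)x\Big].$$

It is even in $x$ and vanishes at $x=0$. Its Hessian there is $\omega^4(pp^\top-\Pi(pp^\top))$, which has zero sketch. Put

$$E=\cosh t-1-\tfrac12\omega^4\|\Pi(pp^\top)\|_F^2 .$$

In the basis $(\omega x)^\alpha/\sqrt{\alpha!}$, the part of the bracket of even degree $j\ge4$ has squared coefficient norm $t^j/j!$. The quadratic part has $\frac12(t^2-\omega^4\|\Pi(pp^\top)\|_F^2)$. Hence $g$ costs at most $\omega\sqrt E$, while its value at $x=p$ is $\exp(-t/2)E$. By (1) and $\nu\le1/2$,

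$$E\ge\tfrac12(\cosh t-1)=\tfrac14\exp(t)\,(1-\exp(-t))^2 .$$

The cost per unit of even part is thus at most $4\omega/\min\{t,1\}$, which proves (b).

Now decompose

$$\kappa\langle w,y\rangle=\langle w,y_0\rangle\kappa+\kappa_0\langle w,y-y_0\rangle+h,\qquad h=(\kappa-\kappa_0)\langle w,y-y_0\rangle .$$

The first two terms have bounded cost, and so does $g_w$. Put $\phi_\pm=\kappa(\theta_0\pm p)-\kappa_0$ and $\phi=\sqrt{(\phi_+^2+\phi_-^2)/2}\le1$.

The function $h-g_w$ has center value zero, sketch zero, and odd part at most $\|p_y\|$ in absolute value. Since $\|Y_w\|_F\le C\omega$, the even part of $g_w$ is at most $Ct\exp(-t/2)/\omega$ in absolute value. By (a) and (b), it remains to treat the reply $(0,0,e,0)$, where

$$e=\tfrac12\langle w,p_y\rangle(\phi_+-\phi_-)$$

is the even part of $h$. We have $|e|\le\phi\|p_y\|$. Also $|e|\le2R$, because $e\ne0$ forces $\kappa\ne0$ at an outer point and hence $\|p_y\|\le4R$.

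If $t\ge1$, then $|e|\le2R/\omega$ and (b) applies. If $t<1$ and $\phi\le\omega\|p\|$, then $|e|\le t/\omega$ and (b) applies again.

In the remaining case, $t<1$ and $\phi>\omega\|p\|$. Put

$$\beta=e/\phi^2,\qquad Y=2\beta\,\Pi(\ell\ell^\top),\qquad g^*=\beta(\kappa-\kappa_0)^2-\sum_iY_{ii}(1-\cos x_i).$$

Then $|\beta|\le1/\omega$. By (1), $\|Y\|_F\le C$ and $\|Y\|_{\rm op}\le C\omega$. So $g^*$ has bounded cost through $Z_3$, $Z_4$ and $Z_2$; its constant term $\beta\kappa_0^2-\operatorname{tr}Y$ is $O(\sqrt d)$.

The center value of $g^*$ is zero. Since $Y$ is diagonal, its Hessian at $\theta_0$ is $2\beta\ell\ell^\top-Y$, which has zero sketch. Its odd part is at most $|\beta|\phi^2=|e|\le\|p_y\|$ in absolute value. Its even part differs from $\beta\phi^2=e$ by at most $\frac12\|Y\|_{\rm op}\|p\|^2\le Ct/\omega$. Corrections (a) and (b) finish Step 2.

*Step 3: assembling.* Choose an orthonormal basis of $\mathbb R^n$ in which all but at most four vectors satisfy the conditions of Step 1. Map those vectors to the coefficients of $g_w$, and the others to the coefficients supplied by Step 2. This defines a linear map $\mathsf M:\mathbb R^n\to\ell_2$ with Hilbert–Schmidt norm at most $C$. The noise function with coefficients $\mathsf Mw$ has the same reply as $\kappa\langle w,y\rangle$.

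The map from coefficients to replies has finitely many rows, each in $\ell_2$. Factor it as $\mathsf T\mathsf U$, where $\mathsf U$ has orthonormal rows and $\mathsf T$ is injective. Let $\boldsymbol\xi$ be the sequence of all noise coefficients. The reply is

$$\mathsf T(\mathsf U\mathsf Mw+s\,\mathsf U\boldsymbol\xi).$$

Take $W=\mathsf U\mathsf M$ and $\zeta=\mathsf U\boldsymbol\xi$. ∎
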